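\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}

\title{A Short Proof of Stratum-Conditional FDR Control\\
in Isotonic Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal $p$-values that share a calibration sample are dependent, and this
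dependence is the main obstacle to proving false discovery rate control.
Bensimon, Liu, Yu, Kolaczyk and Yang handle it through positive regression
dependence in the proof of their main guarantee for Isotonic Conformal
Selection. We show that their theorem needs no analysis of dependence. When a
candidate is null, its unrandomized $p$-value equals the conditional
probability that it is null, given the unordered responses of the candidate
and its local calibration set. This identity and one integration over the
tie-breaking variable prove the theorem. The proof needs only exchangeability,
allows ties, and treats randomized and deterministic $p$-values together. Its
single lemma also gives the finite-sample coverage and self-calibration
theorems of the same framework.
\end{abstract}

\noindent\textbf{Keywords:} conformal selection; false discovery rate;
e-values; exchangeability; isotonic calibration.

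\section{Introduction}

When a model is used to shortlist candidates for costly experiments, an error
rate that is acceptable overall can hide poor performance at some predicted
values. Isotonic Conformal Inference \citep{ici}, which we cite as ICI,
addresses this by fitting an isotonic calibrator on one fold $\D_1$ of the data
and working separately in each level set, or \emph{stratum}, of the calibrated
predictor. Its selection procedure, Isotonic Conformal Selection (ICS), runs
the Benjamini--Hochberg (BH) procedure at level $q$ in each stratum $v$. The
main guarantee for ICS, Theorem~5 of ICI, states that for i.i.d.\ data
\begin{equation}\label{eq:goal}
\text{Stratum-Conditional FDR Control:}\qquad
\E[\FDP_v\mid \D_1,\mathbf G]\le q\quad\text{a.s.}
\tag{i}
\end{equation}
Here $\FDP_v$ is the false discovery proportion in stratum $v$, and $\mathbf G$
records the strata of the candidates.

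The proof in ICI has three stages. It replaces one $p$-value by an oracle
version computed from the unobserved response. It imports from \citet{jc} the
fact that the resulting hybrid vector is positive regression dependent on a
subset (PRDS). Finally, it applies the inequality of \citet{by} for PRDS
vectors. A second theorem, for exchangeable data and deterministic $p$-values,
has a separate proof.

We replace both proofs by two short estimates. Let $\cH_0$ be the set of null
candidates, $G_v$ the set of candidates in stratum $v$, and $\bar p_j$ the
$p$-value of candidate $j$ with its tie-breaking variable set to one. Then
\[
\E\left[\frac{\one\{j\in\cH_0\}}{\bar p_j}\,\middle|\,\D_1,\mathbf G\right]\le1
\qquad\text{and}\qquad
\E[\FDP_v\mid\text{all data}]\le\frac{q}{|G_v|}\sum_{j\in G_v}
\frac{\one\{j\in\cH_0\}}{\bar p_j}.
\]
The first estimate concerns a single candidate. The second holds for every
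fixed dataset. Neither involves the dependence created by the shared
calibration sample, and together they give \eqref{eq:goal}.
Table~\ref{tab:compare} compares the arguments.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs, in addition to exchangeability within a
stratum.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}llLLL@{}}
\toprule
Proof & $p$-values & Auxiliary $p$-values & Treatment of dependence & Facts about BH\\
\midrule
ICI, Theorem 5 & Randomized & Oracle & PRDS of a hybrid vector
& Leave-one-out and the PRDS inequality\\
ICI, Theorem 6 & Deterministic & Oracle, and a proxy for each other candidate
& Comparison of actual and proxy selections & Leave-one-out\\
This paper & Both & $\bar p_j$ & None & Leave-one-out\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Selection.} Theorem~\ref{thm:fdr}, our main result, contains
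Theorems~5 and~6 of ICI. Its proof invokes no outside result. It also covers
randomized $p$-values for exchangeable data with ties, a case included in
neither of those theorems.
\item \textbf{Prediction.} The one lemma in that proof also gives the other
finite-sample theorems of ICI, its Theorems~1, 3 and~4, in a few lines
(Theorem~\ref{thm:pred}). This deduction is standard. We include it to show
that the five theorems have a common source.
\end{itemize}
The remaining theorem of ICI, its asymptotic Theorem~2, is false as stated.
Example~\ref{ex:boundary} gives a counterexample. None of the finite-sample
theorems depends on it.

\section{Background and Related Works}

\subsection{Conformal Prediction}

Given the unordered values of an exchangeable sample, each observation is a
uniform draw from those values. Conformal prediction rests on this principle,
and Mondrian conformal prediction and Venn prediction apply it within
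categories \citep{vgs,abb}. Self-calibrating conformal prediction \citep{vdl}
takes the categories from an isotonic fit. Lemma~\ref{lem:draw} below is this
classical principle for the strata of ICI. In the language of \citet{vgs},
$\bar p_j$ is the upper Venn probability that candidate $j$ is null.

\subsection{Conformal Selection}

\citet{bates} proved that conformal $p$-values for outlier detection are PRDS,
so that the procedure of \citet{bh} controls their false discovery rate (FDR).
\citet{jc} treated hypotheses about unobserved responses. They used PRDS for
randomized $p$-values and proxy $p$-values for deterministic ones, and the two
proofs in ICI follow theirs.

More recently, \citet{df} proved PRDS for randomized outlier $p$-values under
exchangeability with ties, by a monotone coupling. \citet{choi} gave a direct
FDR proof for conservative $p$-values, which follows how the calibration sample
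changes with the rank of a null test point. Other arguments use martingales and
stopping times \citep{mr}, or rewrite BH through e-values built from a
data-dependent cutoff \citep{lr,bj}. These works allow general scores, and each
has to account for the joint effect of the calibration sample on the
candidates. We omit that step by using a special feature of ICS: within a
stratum, the score of a candidate at its threshold is not random.

\subsection{E-values}

The two estimates in the introduction are instances of known constructions.
The first says that $1/\bar p_j$ is an e-value for a random hypothesis. It is
the conformal e-value of \citet{vovk} and \citet{bb} for the score
$\one\{y\le c_j\}$, where $c_j$ is the threshold of candidate $j$. For i.i.d.\
data the estimate is the familiar bound on an inverse binomial moment
\citep{bky}, which \citet{choi} also uses. The second estimate is the
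leave-one-out argument for independent $p$-values \citep{fz}. In the form we
need, it is the argument that validates BH applied to independent uniform
variables divided by e-values \citep{iwr,xr}, a randomized version of the e-BH
procedure of \citet{wr}.

The closest work on selection is that of \citet{zs}, who obtain a new procedure
by substituting conformal e-values for conformal $p$-values. Our contribution
is the observation that ICS needs no substitution. Its deterministic $p$-values
are already reciprocals of e-values, and its randomized $p$-values are bounded
below by independent uniform multiples of them.

\section{Isotonic Conformal Prediction}
\label{sec:pred}

Throughout, the pairs $(X_i,Y_i)\in\mathcal X\times\mathcal Y$, $1\le i\le n+m$,
are exchangeable, with $\mathcal Y\subseteq\mathbb R$. The last $m$ pairs are
test points. The first $n$ are split into folds $\D_1,\D_2$ with index sets
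$\I_1,\I_2$. As in ICI, the split is independent of the data, so we condition
on it and regard it as fixed. The calibrated predictor is
$\hat f=\hat\theta\circ f$, where $f$ is a fixed base predictor and
$\hat\theta$ is the nondecreasing step function fitted to $\D_1$ by least
squares. Our theorems use only that $\hat f(x)$ is a measurable function of
$(\D_1,x)$.

The local calibration set of test point $j$, its size, and its union with the
test point are
\[
\I(X_{n+j})=\{i\in\I_2:\hat f(X_i)=\hat f(X_{n+j})\},\qquad
N_j=|\I(X_{n+j})|,\qquad S_j=\I(X_{n+j})\cup\{n+j\}.
\]
We will condition on
\[
W=\bigl(\D_1,(\hat f(X_i))_{i\notin\I_1}\bigr)
\qquad\text{and}\qquad
P_j=\frac1{|S_j|}\sum_{i\in S_j}\delta_{Y_i}.
\]
Thus $W$ consists of the first fold and all stratum memberships, and it
determines $S_j$. The measure $P_j$ is the empirical distribution of the
responses indexed by $S_j$.

\begin{lemma}[The test response is a uniform draw]\label{lem:draw}
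For each $j$, the conditional distribution of $Y_{n+j}$ given $(W,P_j)$ is $P_j$.
\end{lemma}

The proof, which swaps two observations, is in Appendix~\ref{app:draw}. The
selection theorem in Section~\ref{sec:sel} uses nothing from the rest of this
section.

\subsection{Split and Transductive Prediction Sets}

Take $m=1$, $\alpha\in(0,1)$ and $k=\lceil(1-\alpha)(N_1+1)\rceil$. The split
prediction set $\widehat C_{\mathrm s}$ consists of all $y\in\mathcal Y$ such
that $|y-\hat f(X_{n+1})|$ is at most the $k$th smallest of the $N_1+1$ values
\[
|Y_i-\hat f(X_{n+1})|\quad(i\in\I(X_{n+1})),\qquad \infty.
\]
For the transductive set, put
$\hat\mu^{(y)}=\bigl(y+\sum_{i\in\I(X_{n+1})}Y_i\bigr)/(N_1+1)$. The set
$\widehat C_{\mathrm t}$ consists of all $y\in\mathcal Y$ such that
$|y-\hat\mu^{(y)}|$ is at most the $k$th smallest of the values
\[
|Y_i-\hat\mu^{(y)}|\quad(i\in\I(X_{n+1})),\qquad |y-\hat\mu^{(y)}|.
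\]
Write $\hat\mu=\hat\mu^{(Y_{n+1})}$, which is the mean of $P_1$.

\subsection{Theoretical Results for Prediction}

Parts (a), (b) and (c) of the next theorem are Theorems~1, 3 and~4 of ICI,
respectively. The integrability condition in (b) is implicit there. The proof
is in Appendix~\ref{app:pred}.

\begin{theorem}[Coverage and self-calibration]\label{thm:pred}
If $\{(X_i,Y_i)\}_{i=1}^{n+1}$ are exchangeable, then almost surely
\begin{enumerate}
\item[(a)] $\Pbb(Y_{n+1}\in\widehat C_{\mathrm s}\mid\hat f(X_{n+1}))\ge1-\alpha$;
\item[(b)] $\E[Y_{n+1}\mid\hat\mu]=\hat\mu$, provided that $\E|Y_{n+1}|<\infty$;
\item[(c)] $\Pbb(Y_{n+1}\in\widehat C_{\mathrm t}\mid\hat\mu)\ge1-\alpha$.
\end{enumerate}
\end{theorem}

\section{From Prediction to Selection}
\label{sec:sel}

Theorem~\ref{thm:pred} comes from the mean of $P_j$ and the quantiles of its
residuals. The selection theorem comes from one value of its distribution
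function.

\subsection{Isotonic Conformal Selection}

Fix thresholds $c_1,\dots,c_m\in\mathbb R$ and a level $q\in(0,1)$. The null
candidates form the random set $\cH_0=\{j:Y_{n+j}\le c_j\}$. Let
$U_1,\dots,U_m$ be uniform on $[0,1]$, independent of each other and of the
data. The randomized $p$-value of ICS is
\begin{equation}\label{eq:p}
p_j=\frac{\#\{i\in\I(X_{n+j}):Y_i<c_j\}
+U_j\bigl(1+\#\{i\in\I(X_{n+j}):Y_i=c_j\}\bigr)}{N_j+1}.
\end{equation}
Setting $U_j=1$ gives the deterministic $p$-value
\begin{equation}\label{eq:pbar}
\bar p_j=\frac{1+\#\{i\in\I(X_{n+j}):Y_i\le c_j\}}{N_j+1}.
\end{equation}
Both formulas make sense when $N_j=0$.

Let $G_v=\{j:\hat f(X_{n+j})=v\}$, and let $\mathbf G$ be the family of nonempty
sets $G_v$, indexed by $v$. Since the fitted values are random, we allow the
label $v$ under study to be any measurable function of $W$. With $M=|G_v|\ge1$,
BH computes
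\begin{equation}\label{eq:bh}
K=\max\bigl\{k\in\{0,\dots,M\}:\#\{\ell\in G_v:p_\ell\le qk/M\}\ge k\bigr\}
\end{equation}
and selects $\cR_v=\{\ell\in G_v:p_\ell\le qK/M\}$. The maximality of $K$ gives
$|\cR_v|=K$. If $G_v$ is empty, so is $\cR_v$. The false discovery proportion is
$\FDP_v=|\cR_v\cap\cH_0|/(|\cR_v|\vee1)$.

\subsection{Theoretical Results for Selection}

\begin{theorem}[Stratum-conditional FDR control]\label{thm:fdr}
Let $\{(X_i,Y_i)\}_{i=1}^{n+m}$ be exchangeable, with ties allowed. Run BH at
level $q$ in stratum $v$, with either the randomized $p$-values \eqref{eq:p} or
the deterministic $p$-values \eqref{eq:pbar}. Then
\[
\E[\FDP_v\mid W]\le q\quad\text{a.s.}
\]
In particular, $\E[\FDP_v\mid\D_1,\mathbf G]\le q$ almost surely, and
$\E[\FDP_v]\le q$.
\end{theorem}

The proof is in Appendix~\ref{app:fdr}. Theorem~5 of ICI is the case of
i.i.d.\ data and randomized $p$-values. Theorem~6 of ICI uses \eqref{eq:pbar}
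with $Y_i<c_j$ in place of $Y_i\le c_j$. It assumes that no response equals a
threshold, so its $p$-values agree with $\bar p_j$ almost surely and it is also
a special case.

\paragraph{Remark (other groups and thresholds).}
The proof uses only that $G_v$ and the thresholds are functions of $W$. The
thresholds may therefore be chosen from $\D_1$. One may also replace $G_v$ by
$\{1,\dots,m\}$, so a \emph{single} run of BH on all the localized $p$-values
controls the overall FDR. This procedure differs from taking the union of the
sets $\cR_v$, whose FDR can exceed $q$ by Example~3 of ICI.

\section{Conclusion}

The finite-sample theorems of Isotonic Conformal Inference all follow from the
fact that a test response is a uniform draw from its augmented local sample.
For selection, this fact makes $1/\bar p_j$ an e-value, after which the
dependence between candidates plays no role. The argument relies on thresholds
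that are fixed once the strata are known, as they are in ICI. It does not
replace the proofs of \citet{jc} for general scores and covariate-dependent
thresholds, for the reason shown in Example~\ref{ex:threshold}.

\clearpage
\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:draw}}
\label{app:draw}

\begin{proof}
Let $H$ be a bounded measurable function of $(W,P_j)$, and let $A$ be a Borel
set. Fix $i\in\I_2\cup\{n+j\}$. Swapping observations $i$ and $n+j$ preserves
the law of the data and the event
$\{i\in S_j\}=\{\hat f(X_i)=\hat f(X_{n+j})\}$. On this event the swap leaves
$W$, $S_j$ and $P_j$ unchanged. Hence
\[
\E\left[H\,\frac{\one\{i\in S_j,\ Y_{n+j}\in A\}}{|S_j|}\right]
=\E\left[H\,\frac{\one\{i\in S_j,\ Y_i\in A\}}{|S_j|}\right].
\]
Summing over $i$ gives $\E[H\,\one\{Y_{n+j}\in A\}]=\E[H\,P_j(A)]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pred}}
\label{app:pred}

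\begin{proof}
Lemma~\ref{lem:draw} gives $\E[Y_{n+1}\mid W,P_1]=\hat\mu$, and (b) follows by
the tower property.

Let $a$ be either $\hat f(X_{n+1})$ or $\hat\mu$, and let $Q$ be the $k$th
smallest of the residuals $|Y_i-a|$, $i\in S_1$. Both $a$ and $Q$ are functions
of $(W,P_1)$, so by Lemma~\ref{lem:draw},
\[
\Pbb(|Y_{n+1}-a|\le Q\mid W,P_1)=P_1([a-Q,a+Q])\ge\frac{k}{N_1+1}\ge1-\alpha.
\]
For $a=\hat\mu$, the event on the left is $\{Y_{n+1}\in\widehat C_{\mathrm t}\}$.
For $a=\hat f(X_{n+1})$, it implies $Y_{n+1}\in\widehat C_{\mathrm s}$, because
replacing the test residual by $\infty$ cannot decrease $Q$. Taking conditional
expectations given $a$ proves (a) and (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fdr}}
\label{app:fdr}

\begin{proof}
Write $p_j$ for whichever $p$-value is used. In both cases it depends only on
the data and $U_j$, and $p_j\ge U_j\bar p_j$. The set $G_v$ is a function of
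$W$, and we work on the event that it is nonempty.

\emph{Step 1: average over the data.} Let $\pi_j=P_j((-\infty,c_j])$. By
Lemma~\ref{lem:draw}, $\Pbb(j\in\cH_0\mid W,P_j)=\pi_j$. When $j\in\cH_0$, the
$1$ in the numerator of \eqref{eq:pbar} counts the test response, so
$\bar p_j=\pi_j$. Therefore
\begin{equation}\label{eq:evalue}
\E\left[\frac{\one\{j\in\cH_0\}}{\bar p_j}\,\middle|\,W,P_j\right]
=\one\{\pi_j>0\}\le1.
\end{equation}

\emph{Step 2: average over $U_j$.} Fix all the data, including the test
responses, and let $j\in G_v$. Let $K_j\ge1$ be the value of \eqref{eq:bh} when
$p_j$ is replaced by $0$. It does not depend on $U_j$. If $j\in\cR_v$, then
$p_j\le qK/M$, so the replacement changes none of the counts in \eqref{eq:bh}
with $k\ge K$. In that case $K_j=K=|\cR_v|$. Hence
\[
\frac{\one\{j\in\cR_v\}}{|\cR_v|\vee1}
\le\frac1{K_j}\,\one\left\{U_j\le\frac{qK_j}{M\bar p_j}\right\},
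\]
and the integral of the right side over $U_j$ is at most $q/(M\bar p_j)$.

Sum this bound over $j\in G_v\cap\cH_0$, take the conditional expectation given
$W$, and apply \eqref{eq:evalue}:
\[
\E[\FDP_v\mid W]\le\frac qM\sum_{j\in G_v}
\E\left[\frac{\one\{j\in\cH_0\}}{\bar p_j}\,\middle|\,W\right]\le q.
\]
The other two bounds follow because $(\D_1,\mathbf G)$ is a function of $W$.
\end{proof}

\section{The Limits of the Argument and of Uniform Self-Calibration}

The first example shows where the proof of Theorem~\ref{thm:fdr} needs
prespecified thresholds. The second shows that Theorem~2 of ICI cannot be added
to the theorems proved above.

\begin{example}[Failure of the e-value bound for covariate-dependent thresholds]
\label{ex:threshold}
Let the $X_i$ be i.i.d.\ uniform on $[0,1]$, with $Y_i=X_i$ and $f\equiv0$.
There is one stratum, with $N=|\I_2|\ge1$ local calibration points. Take $m=1$
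and the random threshold $c_1=X_{n+1}$. The candidate is always null, and
$(N+1)\bar p_1$ is uniform on $\{1,\dots,N+1\}$. Thus
\[
\E\left[\frac{\one\{1\in\cH_0\}}{\bar p_1}\right]=\sum_{r=1}^{N+1}\frac1r>1,
\]
and \eqref{eq:evalue} fails. Such thresholds are allowed by \citet{jc}, but they
lie outside the setting of ICI.
\end{example}

\begin{example}[Failure of uniform asymptotic self-calibration]
\label{ex:boundary}
Theorem~2 of ICI assumes that the data are i.i.d.\ with $\E Y^2<\infty$, that
the support of $f(X)$ is a compact interval, and that
$s\mapsto\E[Y\mid f(X)=s]$ is continuous and strictly increasing. It asserts
that
\[
\Delta=\sup_x\bigl|\E[Y_{n+1}\mid\hat f(X_{n+1})=\hat f(x),\D_1]-\hat f(x)\bigr|
\]
tends to zero almost surely as $|\I_1|\to\infty$. Its proof uses uniform
consistency of isotonic regression on the whole support, but isotonic regression
is known to be inconsistent at the boundary; see, for example, \citet{bk}. The
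conclusion itself fails in the following model.

Let $X$ be uniform on $[0,1]$, $f(x)=x$ and $Y=X+\varepsilon$, where
$\varepsilon$ is independent of $X$ and uniform on $\{-2,2\}$. All the
assumptions hold. Let $(X_*,Y_*)$ be the point of $\D_1$ with the smallest
covariate. We have $\hat f(X_*)\le Y_*$, since otherwise lowering the first
fitted value to $Y_*$ would preserve monotonicity and reduce the squared error.
With probability $1/2$ we have $Y_*\le-1$, and then $\hat f\le-1$ on $[0,X_*]$.
As $\hat f$ takes finitely many values, some level set of positive probability
then has fitted value at most $-1$. The mean of a new response on that level
set is nonnegative, because $\E[Y\mid X]=X\ge0$. Hence
$\Pbb(\Delta\ge1)\ge1/2$ at every sample size, and $\Delta$ does not tend to
zero even in probability.
\end{example}

\end{document}
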